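# Nonparametric Maximum Likelihood for Mixture of Regressions in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonparametric maximum likelihood estimator (NPMLE) fits a mixture of linear regressions without being told the number of components. Its known error bounds are nearly parametric, but they grow exponentially with the number $p$ of regressors and require a compact parameter set. We determine its rate of convergence in high dimensions, with no constraint on the parameter set. For bounded mixing distributions, the squared Hellinger risk is at most $(p/n)^{1/2}$ up to logarithmic factors, and this is minimax optimal. Under Gaussian design, once $p$ exceeds a multiple of $k^2\log n$, the error at *every* $k$-component mixture is of exact order $(p/n)^{2/3}$, up to factors polynomial in $k$ and $\log n$. Nothing is assumed about the weights, separation or size of the components. Thus the NPMLE adapts to finite mixtures, but it is polynomially worse than the parametric rate, and it fits at least about $(n/p)^{1/3}$ components. When the NPMLE is restricted to $s$-sparse coefficients, our bounds on its error hold with $s$ in place of $p$.

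**Keywords:** adaptation, Hellinger error, high dimensions, metric entropy, mixture of regressions, nonparametric maximum likelihood estimator (NPMLE)

## 1 Introduction

### 1.1 Mixture of regressions

We observe independent pairs $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$. Given $x_i$,

$$y_i=x_i^\top\beta^i+\sigma Z_i,\qquad \beta^i\sim G^*\text{ and }Z_i\sim N(0,1)\text{ independent}. \tag{1.1}$$

The noise level $\sigma>0$ is known and the probability measure $G^*$ is not. With $\phi$ the standard normal density, a mixing distribution $G$ gives the conditional density

$$f^G(x,y)=\int\frac1\sigma\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)\,dG(\beta).$$

Write $f^*=f^{G^*}$. An NPMLE over $K\subseteq\mathbb R^p$ is a maximizer

$$\hat G\in\arg\max_{G(K)=1}\mathcal L_n(G),\qquad \mathcal L_n(G)=\frac1n\sum_{i=1}^n\log\frac{f^G(z_i)}{f^*(z_i)}. \tag{1.2}$$

The denominator is only a normalization. We call the NPMLE *unconstrained* when $K=\mathbb R^p$.

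Let $\mu$ be the average of the laws of $x_1,\dots,x_n$, so that fixed and random designs are both covered. Prediction error is measured by

$$\mathfrak H^2(f,g)=\iint\big(\sqrt f-\sqrt g\big)^2\,dy\,d\mu(x),\qquad \mathfrak H(G)=\mathfrak H(f^G,f^*).$$

Jiang and Guntuboyina (2021) proved that an NPMLE exists when $K$ is compact or equal to $\mathbb R^p$. For a bounded design and a fixed ball $K$, they bounded its risk by $O((\log n)^{p+1}/n)$. This bound is uninformative once $p$ exceeds $\log n/\log\log n$, and it does not cover the unconstrained estimator. They left the high-dimensional case open, and suggested that it would probably need extra structure such as sparsity.

### 1.2 Related work

The Hellinger theory of NPMLEs is most developed for Gaussian location mixtures (Zhang, 2009; Saha and Guntuboyina, 2020). Recent work shows that the estimator is optimal and adaptive in fixed dimension. Wang and Li (2026) obtain the sharp rate for sub-Gaussian mixing distributions. At a finite mixture, the compactly constrained NPMLE has squared Hellinger error $O_P(1/n)$ (Zhang and Volgushev, 2026) and $O_P(1)$ atoms (Han, Shen and Wu, 2026). For mixtures of logistic regressions, Li, Zhang and Bing (2026) prove nearly parametric bounds that are again exponential in the dimension.

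Slower rates follow from viewing a mixture class as a convex hull (van de Geer, 1996). The bounds of Li and Barron (1999) and Rakhlin, Panchenko and Mukherjee (2005) depend mildly on the dimension. They require bounded density ratios, which model (1.1) does not have. Our Theorem 2.1 belongs to this line of work.

High-dimensional results for finite mixtures mostly concern estimators that are given $k$. Examples are Chen, Yi and Caramanis (2014) and Diakonikolas and Kane (2024) for regressions, and Doss et al. (2023) for location mixtures. Birgé and Massart (1993) showed that minimum contrast estimators can be suboptimal over large classes. We know of no earlier result that identifies the rate of the NPMLE at finite mixtures of regressions as the dimension grows.

### 1.3 Main results

Two questions arise when $p$ is large. Is the NPMLE still accurate? And is it still harmless not to know the number of components?

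The answer to the first is yes. If $G^*$ is supported on a ball of radius $R\ge\sigma$ and the design is Gaussian, the unconstrained NPMLE has risk at most $\sqrt{Rp/(\sigma n)}$ up to logarithms. A version of this bound holds for every design (Theorem 2.1). In high dimensions no estimator does better (Theorem 2.2).

The answer to the second is no, and our main contribution is to find the exact price. Suppose the design is Gaussian, $G^*$ has $k=n^{o(1)}$ atoms, and $Ck^2\log n\le p\le n$. Theorems 3.1 and 3.2 show that, with probability tending to one,

$$\mathfrak H^2(\hat G)=(p/n)^{2/3}\,n^{o(1)}. \tag{1.3}$$

Both directions hold at every such $G^*$, including ordinary linear regression, where $k=1$. An estimator that knows $k$ achieves $kp/n$ up to logarithms.

The threshold $\log n$ is of the right order. Fix $k$ and a sufficiently large ball $K$. Then the error is at most $n^{-1+o(1)}$ when $p=o(\log n)$, and it is $n^{-2/3+o(1)}$ when $p$ is a large multiple of $\log n$.

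### 1.4 Notation and Organization

Throughout, $n\ge3$ and

$$L=\log(np).$$

The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\mu\times dy)$. The measure $P$ has density $f^*$ with respect to $\mu\times dy$, and $P_n$ is the empirical measure of the data. *Gaussian design* means that the $x_i$ are i.i.d. $N(0,I_p)$.

For $1\le s\le p$, let $K_s$ be the set of vectors with at most $s$ nonzero coordinates. We assume $G^*(K_s)=1$. **The choice $s=p$ imposes no restriction and is the main case.** A *likelihood fit* is an estimator $\hat G$ with $\hat G(K_s)=1$ and $\mathcal L_n(\hat G)\ge0$. Every NPMLE over a set $K\subseteq K_s$ with $G^*(K)=1$ is a likelihood fit. The existence proof of Jiang and Guntuboyina (2021) for $\mathbb R^p$ also applies to $K_s$, one coordinate subspace at a time.

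Section 2 treats general mixing distributions, Section 3 treats finite mixtures, and Section 4 concludes. All proofs are in the appendices.

## 2 Bounds on prediction error for general mixtures

### 2.1 Upper bound

Say that the model has *width* $V\ge1$ if some Borel set $A\subseteq\mathbb R^p\times\mathbb R$ has $P(A)\ge1-n^{-2}$, and every section $\{y:(x,y)\in A\}$ has Lebesgue measure at most $\sigma V$. The Gaussian tail bound gives three examples.

- If $G^*$ has $k$ atoms, one can take $V=4k\sqrt L$ under any design.
- If $|x^\top\beta|\le R$ on the supports of $\mu$ and $G^*$, one can take $V=2R/\sigma+4\sqrt L$.
- Under Gaussian design with $G^*\{|\beta|\le R\}=1$, one can take $V=4(1+R/\sigma)\sqrt L$.

**Theorem 2.1.** *If the model has width $V$, then every likelihood fit satisfies*

$$\mathbb E\,\mathfrak H^2(\hat G)\le CL^{3/2}\sqrt{\frac{Vs}{n}}.$$

For $s=p$, the unconstrained NPMLE is therefore consistent with a sample size nearly linear in the dimension. For $s<p$, the dimension may greatly exceed $n$, and different observations may use different sets of active regressors.

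### 2.2 Minimax optimality

**Theorem 2.2.** *For every $\lambda\ge1$ there are $c_\lambda,C_\lambda>0$ with the following property. Assume Gaussian design, $1\le R/\sigma\le n/p$, $p\ge C_\lambda\log n$, and*

$$\log n\le\lambda\,(R/\sigma)^2\log(p/\log n). \tag{2.1}$$

*Then, with the infimum taken over all estimators of the conditional density,*

$$\inf_{\hat f}\ \sup_{G^*\{|\beta|\le R\}=1}\mathbb E\,\mathfrak H^2(\hat f,f^*)\ge\frac{c_\lambda}{(\log n)^{1/4}}\sqrt{\frac{Rp}{\sigma n}}.$$

Condition (2.1) holds for a fixed $\lambda$ when $p$ is at least a fixed power of $n$, and also when $R/\sigma\ge\sqrt{\log n}$. In these regimes the unconstrained NPMLE is minimax within a factor of order $\log^2n$, jointly in $n$, $p$ and $R/\sigma$. It does not use the value of $R$.

## 3 Bounds on prediction error for finite mixtures

In this section the design is Gaussian. The unconstrained NPMLE is linearly equivariant, so its bounds also hold for the design $N(0,\Sigma)$ with any unknown invertible $\Sigma$.

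### 3.1 Upper bound

**Theorem 3.1.** *If $G^*$ has $k$ atoms, then every likelihood fit satisfies*

$$\mathbb E\,\mathfrak H^2(\hat G)\le C(kL)^4\Big(\frac sn\Big)^{2/3}.$$

The constant is universal. The atoms may nearly coincide or be arbitrarily far apart, and their weights may be arbitrarily small. Both here and in Theorem 2.1, an optimization error $\eta$ in (1.2) adds at most $16\eta$ to the bound; see (A.4).

The proof does not match fitted atoms to true ones. It works instead with $v_\beta=(f^{\delta_\beta})^{1/2}$ and with a regularized distance $\rho(\beta)$ from $v_\beta$ to the span of the $k$ true functions $v_{\beta_j}$. Lemma E.3 gives the dimension-free inequality

$$\int\rho^2\,dG\le4\sqrt k\,\mathfrak H(G)+2n^{-2}.$$

Positivity of $G$ takes the place of a penalty here, much as it does in phase retrieval (Candès and Li, 2014; Demanet and Hand, 2014). Lemma E.5 then bounds the residual of $v_\beta$ at the data points in terms of $\rho(\beta)$, apart from a few points aligned with $\beta$. Together these show that a Hellinger ball of radius $\epsilon$ has empirical metric entropy about $s\epsilon/\delta^2$ at scale $\delta$. The rate solves $n\epsilon^2=s/\epsilon$.

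### 3.2 Lower bound

**Theorem 3.2.** *Let $G^*$ have $k$ atoms, and let $\beta_1$ be an atom of largest weight. Assume $400k^2L\le s\le n$ and $n\ge(kL)^9$. Let $K\subseteq K_s$ satisfy $G^*(K)=1$ and, for some set $J$ of $s$ coordinates,*

$$K\supseteq\{\beta_1+\gamma:\ \gamma\text{ is supported on }J,\ |\gamma|\le\sigma/2\}.$$

*Then, with probability at least $1-C/\sqrt L$, every NPMLE over $K$ satisfies*

$$\mathfrak H^2(\hat G)\ge(kL)^{-18}\Big(\frac sn\Big)^{2/3}\qquad\text{and}\qquad\#\operatorname{supp}(\hat G)\ge(kL)^{-4}\Big(\frac ns\Big)^{1/3}.$$

The condition on $K$ holds for $K_s$. When $s=p$, it holds for $\mathbb R^p$ and for any ball that contains the atoms with margin $\sigma/2$. So a compactness constraint does not restore the parametric rate.

The exponent can be understood as follows, ignoring $k$ and logarithms. About $n\alpha$ observations fall where the true density is about $\alpha$. One new atom near $\beta_1$ can interpolate about $p$ of them. Doubling all their likelihoods therefore takes $n\alpha/p$ atoms of weight $\alpha$, with total mass $\omega=n\alpha^2/p$. The log-likelihood gains $n\alpha$ on these observations and loses only $n\omega^2$ on the others. The gain exceeds the loss until $\alpha$ reaches $(p/n)^{2/3}$.

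The next proposition supplies the two comparisons made in Section 1.3. Part (ii) tracks the dimension in the polynomial approximation that underlies the bound of Jiang and Guntuboyina (2021).

**Proposition 3.1.** *(i) A likelihood fit with at most $m$ atoms has $\mathbb E\,\mathfrak H^2(\hat G)\le CmsL^2/n$.*

*(ii) Suppose $p\le\log n$, and that $G^*$ and a likelihood fit $\hat G$ are supported on $\{|\beta|\le R\}$. With $D=\lceil C(1+R/\sigma)^2L\rceil$,*

$$\mathbb E\,\mathfrak H^2(\hat G)\le C\binom{p+D}{p}\frac{L^2}{n}.$$

*For fixed $R/\sigma$ and $p=o(\log n)$, this is $n^{-1+o(1)}$.*

## 4 Conclusions

The NPMLE for mixture of regressions needs neither compactness nor sparsity to be nearly minimax in high dimensions. What it loses, when $p$ passes $\log n$, is full adaptation to finite mixtures. Its exponent there is $2/3$, between the worst-case exponent $1/2$ and the parametric exponent $1$.

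We have not optimized the powers of $k$ and $L$, so the lower bound should be read as a statement about exponents. Section 3 uses the centered Gaussian design and does not cover an intercept. Other designs, the transition within the window $p\asymp\log n$, and the cost of computing the NPMLE for large $p$ are not addressed here.

## Appendix A From metric entropy to likelihood

By rescaling, we take $\sigma=1$ in all proofs. We use symmetrization, contraction, Dudley's entropy bound and Sudakov's minoration as in Ledoux and Talagrand (1991).

We also use the following bounds (Davidson and Szarek, 2001). An $m\times s$ standard Gaussian matrix has largest singular value at most $\sqrt m+\sqrt s+t$. If $m\le s$, its smallest singular value is at least $\sqrt s-\sqrt m-t$. Each statement fails with probability at most $e^{-t^2/2}$.

Suppose the model has width $V\le n$. Removing $\{f^*<n^{-3}\}$ from the set $A$ costs probability at most $Vn^{-3}\le n^{-2}$. We may remove one further set of probability $n^{-2}$, chosen later. So we fix $A$ with

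$$P(A^c)\le3n^{-2},\qquad f^*\ge n^{-3}\text{ on }A,\qquad\text{all sections of }A\text{ of measure at most }V.$$

The event $\Omega$ that every $z_i$ lies in $A$ has probability at least $1-3/n$.

We identify a function with its vector of values at the data, and define the random seminorm

$$\|w\|_n^2=\frac1n\sum_{i:\,z_i\in A}\frac{w(i)^2}{f^*(z_i)}.$$

For every vector $w$ and every function $h$ of $x$,

$$\|w\|_n\le n^{3/2}\max_{i:\,z_i\in A}|w(i)|,\qquad\mathbb E\big[\|h\|_n^2\mid x_1,\dots,x_n\big]\le\frac Vn\sum_ih(x_i)^2. \tag{A.1}$$

Let $N(\delta,\mathcal S)$ be the $\delta$-covering number of $\mathcal S$ in $\|\cdot\|_n$, with centers anywhere in $\mathbb R^n$. For a class $\mathcal G$ of mixing distributions, put

$$\mathcal S(\mathcal G)=\{\sqrt{f^G}:G\in\mathcal G\},\qquad\mathcal G_\epsilon=\{G\in\mathcal G:\mathfrak H(G)\le\epsilon\}.$$

**Lemma A.1.** *Let $a\ge1$ and $b_0,b_1\ge0$. Suppose that for each $\epsilon\ge n^{-2}$ there is a random variable $b(\epsilon)\ge0$ with $\mathbb Eb(\epsilon)\le b_0+b_1\epsilon$ and*

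$$\log N(\delta,\mathcal S(\mathcal G_\epsilon))\le a+b(\epsilon)\delta^{-2}\qquad\text{for all }\delta\ge1/n. \tag{A.2}$$

*Define*

$$\Psi(\epsilon)=\epsilon\sqrt{\frac an}+\frac{aL}n+L\sqrt{\frac{b_0+b_1\epsilon}n},\qquad r=\frac{aL}n+L\sqrt{\frac{b_0}n}+\Big(\frac{L^2b_1}n\Big)^{2/3}.$$

*Then, for $\epsilon\ge n^{-2}$,*

$$\mathbb E\Big[\mathbf 1_\Omega\sup_{G\in\mathcal G_\epsilon}\mathcal L_n(G)_+\Big]\le C\Psi(\epsilon), \tag{A.3}$$

$$\mathbb E\Big[\mathbf 1_\Omega\sup_{G\in\mathcal G}\big(\mathcal L_n(G)+\mathfrak H^2(G)/16\big)_+\Big]\le Cr. \tag{A.4}$$

*In particular, any estimator $\hat G\in\mathcal G$ with $\mathcal L_n(\hat G)\ge0$ has $\mathbb E\,\mathfrak H^2(\hat G)\le Cr$.*

*Proof.* As in Birgé and Massart (1993), we average with the true density. Let $\bar f=(f^G+f^*)/2$ and $\ell_G=\mathbf 1_A\log(\bar f/f^*)$. Then $|\ell_G|\le3L$. The map $u\mapsto\log\{(1+u^2)/2\}$ is 1-Lipschitz and vanishes at $u=1$. Hence $P\ell_G^2\le\mathfrak H^2(G)$, and the $L^2(P_n)$ covering numbers of $\{\ell_G:G\in\mathcal G_\epsilon\}$ obey (A.2).

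The inequalities $\log u\le2(\sqrt u-1)$ and $|\sqrt{f^G}-\sqrt{f^*}|\le4|\sqrt{\bar f}-\sqrt{f^*}|$ give

$$P\log(\bar f/f^*)\le-\mathfrak H^2(\bar f,f^*)\le-\mathfrak H^2(G)/16.$$

Since $\log(\bar f/f^*)\ge-1$ and $\bar f\ge\sqrt{f^Gf^*}$, on $\Omega$ we have

$$\mathcal L_n(G)\le2P_n\ell_G\le2(P_n-P)\ell_G-\mathfrak H^2(G)/8+6n^{-2}. \tag{A.5}$$

With suprema over $\mathcal G_\epsilon$ and independent random signs $\xi_i$, put

$$Z(\epsilon)=\sup|(P_n-P)\ell_G|,\qquad S=\sup\Big|\frac1n\sum_i\xi_i\ell_G(z_i)\Big|,\qquad D^2=\sup P_n\ell_G^2.$$

Apply Dudley's bound, in its second-moment form, between the scales $1/n$ and $D\le3L$. This gives

$$\mathbb E_\xi S^2\le C\{n^{-2}+aD^2/n+L^2b(\epsilon)/n\}.$$

Symmetrization and contraction give $\mathbb ED^2\le\epsilon^2+CL\,\mathbb ES$. Substituting and solving the resulting quadratic inequality yields $\mathbb ES^2\le C\Psi(\epsilon)^2$. Therefore $\mathbb EZ(\epsilon)^2\le C\Psi(\epsilon)^2$, and (A.3) follows from (A.5).

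Now let $\epsilon_j=2^j\sqrt r$. Then $\Psi(\epsilon_j)^2\le Cr^2(4^j/L+2^j)$. Because $\mathfrak H^2\le2$ and $r\ge1/n$, only the indices $j\le CL$ are needed. By (A.5) and the inequality $(u-t)_+\le u^2/(4t)$, the left side of (A.4) is at most

$$6n^{-2}+2\,\mathbb EZ(\epsilon_0)+2\sum_{1\le j\le CL}\mathbb E\Big(Z(\epsilon_j)-\frac{\epsilon_{j-1}^2}{32}\Big)_+\le Cr+Cr\sum_{1\le j\le CL}\Big(\frac1L+2^{-j}\Big)\le Cr.$$

For the last claim, the event $\Omega^c$ contributes at most $6/n$ to the risk. ∎

## Appendix B Hellinger accuracy

The three upper bounds are trivial when the relevant width from Section 2.1 exceeds $n$. So we assume $V\le n$, and combine Lemma A.1 with the entropy bounds of Appendix E.

*Proof of Theorem 2.1.* By Theorem E.1(a) and (A.1), Lemma A.1 applies with $a=1$, $b_0=CVsL$ and $b_1=0$. ∎

*Proof of Theorem 3.1.* By Theorem E.2, Lemma A.1 applies with

$$a=Ck^2L,\qquad b_0=0,\qquad b_1=Ck^{11/2}L^4s. \tag{B.1}$$

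Hence $r\le Ck^2L^2/n+Ck^{11/3}L^4(s/n)^{2/3}$. ∎

*Proof of Proposition 3.1.* Part (i) follows from Theorem E.1(b), with $a=CmsL$ and $b_0=b_1=0$.

For (ii), choose $A$ inside $\{|x|\le3\sqrt L,\ |y|\le2(1+R)\sqrt L\}$. On $A$ we have $|y-x^\top\beta|\le5(1+R)\sqrt L$ whenever $|\beta|\le R$. On this range, the Taylor polynomial of $\phi$ of degree $D$ has error at most $n^{-11}$.

Integrate against $G$. The vector $(f^G(z_i))_{z_i\in A}$ is then within $n^{-11}$, in the maximum norm, of a bounded vector in a subspace that does not depend on $G$. This subspace has dimension at most $\binom{p+D}p$, the number of monomials in $\beta$ of degree at most $D$.

A volume bound, the inequality $|\sqrt u-\sqrt{u'}|\le\sqrt{|u-u'|}$ and (A.1) now give (A.2) with $a=CL\binom{p+D}p$ and $b(\epsilon)=0$. The last claim follows from $\binom{p+D}p\le\{e(1+D/p)\}^p$. ∎

## Appendix C Minimax lower bound

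*Proof of Theorem 2.2.* Set

$$M=\big\lceil C_1(nR/p)^{1/2}(\log n)^{1/4}\big\rceil,\qquad\eta=(10\log n/p)^{1/2}.$$

We first choose $C_1$ large in terms of $\lambda$, and then choose $C_\lambda$ large. Since $n\ge Rp\ge C_\lambda\log n$, we have $C_1R\le M\le n^2$.

Let $u=(u_1,\dots,u_M)$ consist of independent uniform unit vectors. Let $f^u$ be the density with mixing distribution $M^{-1}\sum_j\delta_{Ru_j}$, and put $\bar f=\mathbb E_uf^u$. We bound the Bayes risk under this prior.

**Step 1: separation in $L^2$.** For unit vectors $w,w'$, a Gaussian integral shows that the inner product of $f^{\delta_{Rw}}$ and $f^{\delta_{Rw'}}$ is

$$\{2\pi(2+R^2|w-w'|^2)\}^{-1/2}=\sum_{l\ge0}\kappa_l(w^\top w')^l,\qquad\kappa_l=\frac{\binom{2l}l4^{-l}}{\sqrt{4\pi(1+R^2)}}\Big(\frac{R^2}{1+R^2}\Big)^l.$$

Consequently,

$$\|f^u-f^{u'}\|_2^2=M^{-2}\sum_{l\ge0}\kappa_l\Big|\sum_ju_j^{\otimes l}-\sum_j(u'_j)^{\otimes l}\Big|^2. \tag{C.1}$$

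Let $l_0$ be the smallest integer $l\ge6$ with $M(2\eta)^{l/2}\le1/16$. By (2.1), $l_0\le C\lambda R^2$. Also $\kappa_l\ge cR^{-1}l^{-1/2}e^{-l/R^2}$ for $l\ge1$. Summing over $l_0\le l\le l_0+R^2$ gives $\sum_{l\ge l_0}\kappa_l\ge\kappa$, where $\kappa>0$ depends only on $\lambda$.

Call $u$ *incoherent* if $|u_i^\top u_j|\le\eta$ for all $i\ne j$. The spherical cap bound $\mathbb P(|w^\top u_j|>t)\le2e^{-pt^2/2}$ shows that this has probability at least $1-1/n$.

Let $u'$ be incoherent, let $w$ be a unit vector, and put $I=\{j:(w^\top u_j')^2\ge2\eta\}$. Gershgorin's theorem gives

$$2\eta\,\#I\le\sum_{j\in I}(w^\top u_j')^2\le1+\eta\,\#I.$$

So $\eta\,\#I\le1$, and the sum is at most 2. For $l\ge l_0$ it follows that

$$\sum_j|w^\top u'_j|^l\le\tfrac1{16}+2\max_j|w^\top u_j'|^{l-2}.$$

Say that $w$ is *near* $u'$ if $\max_j|w^\top u'_j|>1/2$. The last bound is always at most $33/16$, and it is at most $3/16$ if $w$ is not near $u'$.

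Suppose now that $u$ is also incoherent, and that at most $M/8$ of its vectors are near $u'$. Then $\sum_{i,j}|u_i^\top u'_j|^l\le M/2$ for $l\ge l_0$. For these $l$, each of the two tensor sums in (C.1) has squared norm at least $15M/16$. Hence

$$\|f^u-f^{u'}\|_2^2\ge\kappa/(2M). \tag{C.2}$$

**Step 2: separation in Hellinger distance.** One coordinate of a uniform unit vector has density at most $\sqrt p$. Thus $\bar f\le2/R$ whenever $|x|\ge\sqrt p/2$. The remaining $x$ have probability at most $e^{-cp}\le M^{-2}$.

Put $h=4/R$. At each point, $f^u$ is an average of $M$ i.i.d. variables in $[0,1]$. So for $|x|\ge\sqrt p/2$,

$$\mathbb E_u(f^u-h)_+^2\le R^2\,\mathbb E_u(f^u-\bar f)^4\le CR^2\big(\bar f^2/M^2+\bar f/M^3\big).$$

Integrating gives $\mathbb E_u\|(f^u-h)_+\|_2^2\le CR/M^2\le C/(C_1M)$.

Call $u$ *good* if it is incoherent and $\|(f^u-h)_+\|_2^2\le\kappa/(32M)$. For large $C_1$, this has probability at least $3/4$. If good $u,u'$ satisfy (C.2), then

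$$\mathfrak H^2(f^u,f^{u'})\ge\frac1{4h}\big\|\min(f^u,h)-\min(f^{u'},h)\big\|_2^2\ge\frac{\kappa R}{128M}=:4\delta^2.$$

Fix any conditional density $g$, and consider the good $u$ with $\mathfrak H(f^u,g)<\delta$. If $u'$ is one of them, then each of them has more than $M/8$ vectors near $u'$. Their prior probability is therefore at most

$$2^M(2Me^{-p/8})^{M/8}\le e^{-Mp/128}. \tag{C.3}$$

**Step 3: information.** Pointwise, $\operatorname{Var}_u(f^u)\le\bar f/M$. By Jensen's inequality,

$$\mathbb E_u\Big[f^u\log\frac{f^u}{\bar f}\Big]\le\bar f\log\Big(1+\frac1{M\bar f}\Big)\le\min\Big\{\frac1M,\sqrt{\frac{\bar f}M}\Big\}.$$

Use the first bound for $|y|\le2\sqrt{(1+R^2)\log M}$ and the second elsewhere. Note that $\int\sqrt{\bar f}\,d\mu\le(\int\bar f\,d\mu)^{1/2}$, and that $\int\bar f\,d\mu$ is the $N(0,1+R^2)$ density. The mutual information $\mathcal I$ between $u$ and the sample thus satisfies

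$$\mathcal I\le CnR\sqrt{\log n}/M\le CMp/C_1^2.$$

Fano's inequality states that an event of probability at most $q$ under the product of the marginals has joint probability at most $(\mathcal I+\log2)/\log(1/q)$. By (C.3), for any estimator the event $\{u\text{ is good},\ \mathfrak H(f^u,\hat f)<\delta\}$ has probability at most $1/4$ when $C_1$ is large. So $\mathfrak H(f^u,\hat f)\ge\delta$ with probability at least $1/2$. The Bayes risk is at least $\delta^2/2=c\kappa R/M$, as claimed. ∎

## Appendix D Lower bounds for the NPMLE

We first construct a mixing distribution with large likelihood. We then show that this likelihood cannot be reached close to $f^*$, or with few atoms.

The probability bounds are trivial for bounded $L$, so we may assume that $L$, and hence $n$, is large. For a small universal constant $c_0$, put

$$\alpha=c_0\,k^{-5/3}L^{-1}(s/n)^{2/3}.$$

**Lemma D.1.** *Under the assumptions of Theorem 3.2, with probability at least $1-C/L$, some $G$ with $G(K)=1$ has $\mathcal L_n(G)\ge\alpha/4$.*

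*Proof.* Let $\tau=3e\sqrt L\,\alpha$. The assumptions give $n^{-2}\le\tau<\phi(0)/k$ and $n\alpha\ge cL$.

**Step 1: a set of outliers.** For every $x$ we have $f^*(x,x^\top\beta_1)\ge\phi(0)/k>\tau$. Let $y_0(x)$ be the first point to the right of $x^\top\beta_1$ at which $f^*(x,\cdot)=\tau$. Every $y$ with $f^*(x,y)\ge\tau$ is within $2\sqrt L$ of one of the $k$ component means. Hence $y_0(x)-x^\top\beta_1\le4k\sqrt L$.

Jensen's inequality for the posterior of $\beta$ gives

$$\exp\{(\partial_y\log f^*)^2/2\}\le\phi(0)/f^*,$$

as in Jiang and Zhang (2009). Thus $|\partial_y\log f^*|\le3\sqrt L$ wherever $f^*\ge\tau/e$. It follows that $\tau/e\le f^*\le e\tau$ on $[y_0(x),y_0(x)+1/(3\sqrt L)]$.

This interval has conditional probability at least $\alpha$. Shorten it from the right until its conditional probability is exactly $\alpha$, and let $O$ be the set with these sections. The event $\{z_i\in O\}$ has probability $\alpha$ and is independent of $x_i$. On $O$,

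$$f^*\le e\tau,\qquad|y-x^\top\beta_1|\le5k\sqrt L.$$

Call the observations in $O$ *outliers*. With probability at least $1-C/(n\alpha)$, their number lies in $[n\alpha/2,2n\alpha]$.

**Step 2: interpolation.** Let $q=\lfloor s/(400k^2L)\rfloor\ge1$. Split the outliers, in order of their indices, into $M\le2n\alpha/q+1$ groups of size at most $q$.

Given the indices of the outliers, their regressors are independent standard Gaussian vectors. So with probability at least $1-ne^{-s/10}$, the design matrix of every group, restricted to the columns $J$, has smallest singular value at least $\sqrt s/2$. For each group $b$ there is then a vector $\gamma_b$ supported on $J$ with

$$x_i^\top(\beta_1+\gamma_b)=y_i\text{ on the group},\qquad|\gamma_b|\le\frac{2}{\sqrt s}\cdot5k\sqrt{Lq}\le\frac12.$$

Take the solution of least norm, which depends only on the outliers. With $\omega=\frac1{20}\sqrt{\alpha/k}\le\frac1{20k}$, define

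$$G=G^*-\omega\delta_{\beta_1}+\frac\omega M\sum_{b=1}^M\delta_{\beta_1+\gamma_b}.$$

This is a probability measure on $K$. At each outlier, $f^G/f^*\ge\omega\phi(0)/(eM\tau)$. Moreover,

$$\frac{M\tau}\omega\le60e\sqrt{kL\alpha}\Big(\frac{2n\alpha}q+1\Big)\le60e\big(1600c_0^{3/2}+c_0^{1/2}\big).$$

For small $c_0$, each outlier therefore contributes at least 1 to $n\mathcal L_n(G)$.

**Step 3: the other observations.** Condition on the indices and values of the outliers. Then $G$ is fixed, and the other observations are i.i.d. from $P(\cdot\mid O^c)$.

Write $f^G/f^*=1+\omega h$, so that $Ph=0$. Since $f^*\ge f^{\delta_{\beta_1}}/k$, we have $h\ge-k$ and, by convexity,

$$Ph^2\le k\max_b\Big(\int e^{(x^\top\gamma_b)^2}d\mu(x)-1\Big)\le k(\sqrt2-1)\le k.$$

By the Cauchy–Schwarz inequality,

$$P(h\mid O^c)=-\frac{P(h\mathbf 1_O)}{1-\alpha}\ge-2\sqrt{k\alpha},\qquad P(h^2\mid O^c)\le2k.$$

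For $u\ge-1/2$ we have $\log(1+u)\ge u-u^2$ and $|\log(1+u)|\le2|u|$. Each remaining term of $n\mathcal L_n(G)$ therefore has mean at least $-2\omega\sqrt{k\alpha}-2k\omega^2\ge-\alpha/8$, and variance at most $8k\omega^2\le\alpha$.

By Chebyshev's inequality, the sum of these terms is at least $-n\alpha/4$ with probability at least $1-64/(n\alpha)$. The outliers contribute at least $n\alpha/2$, which proves the lemma. ∎

*Proof of Theorem 3.2.* Take $\epsilon=(kL)^{-9}(s/n)^{1/3}$, which lies in $[n^{-2},1]$. With the constants in (B.1),

$$\Psi(\epsilon)\le C\Big\{\frac{k^2L^2}n+k^{11/4}L^3\sqrt{\frac{s\epsilon}n}\Big\}=C\Big\{\frac{k^2L^2}n+k^{-7/4}L^{-3/2}\Big(\frac sn\Big)^{2/3}\Big\}\le\frac{C\alpha}{\sqrt L}.$$

The last step uses $s\ge k^2L$ and $n\ge(kL)^9$. By (A.3) and Markov's inequality, with probability at least $1-C/\sqrt L$, every $G$ on $K_s$ with $\mathfrak H(G)\le\epsilon$ has $\mathcal L_n(G)<\alpha/4$. By Lemma D.1, no such $G$ is an NPMLE.

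Next let $m=\lfloor(kL)^{-4}(n/s)^{1/3}\rfloor$, which we may assume is positive. For the class of measures on $K_s$ with at most $m$ atoms, Theorem E.1(b) gives (A.4) with $r\le CmsL^2/n\le C\alpha/L$. The same argument shows that no member of this class is an NPMLE. ∎

## Appendix E Metric entropy results

Let $\mathcal G$ be the class of all probability measures on $K_s$. Put $v_\beta(x,y)=\phi(y-x^\top\beta)^{1/2}$. Then $\sqrt{f^G(z)}$ is the $L^2(G)$ norm of $\beta\mapsto v_\beta(z)$. Coordinates with $z_i\notin A$ do not affect $\|\cdot\|_n$, and we discard them.

**Theorem E.1.** *For all $\delta\ge1/n$:*

*(a) $\log N(\delta,\mathcal S(\mathcal G))\le CsL\,\|1\|_n^2\,\delta^{-2}$.*

*(b) For the measures in $\mathcal G$ with at most $m$ atoms, the metric entropy is at most $CmsL$.*

In the next theorem, $G^*$ has distinct atoms $\beta_1,\dots,\beta_k$. Let $W$ be their span and $\Pi$ the orthogonal projection onto $W$. Under Gaussian design, the event $|\Pi x|>r_0:=\sqrt k+2\sqrt L$ has probability at most $n^{-2}$, and we remove it from $A$.

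**Theorem E.2.** *Assume Gaussian design, that $G^*$ has $k$ atoms, and that $V=4k\sqrt L\le n$. Then (A.2) holds with $a=Ck^2L$ and $\mathbb Eb(\epsilon)\le Ck^{11/2}L^4s\,\epsilon$.*

### E.1 Global entropy

**Lemma E.1.** *For any data, $K_s$ can be partitioned into at most $e^{CsL}$ cells such that $\max_i|v_\beta(z_i)-v_{\beta'}(z_i)|\le n^{-5}$ whenever $\beta,\beta'$ lie in the same cell.*

*Proof.* The function $\sqrt\phi$ is unimodal with values in $[0,1]$. So $\mathbb R$ splits into $Cn^5$ intervals, on each of which it varies by at most $n^{-5}$. Fix one of the at most $p^s$ supports. The intervals containing the $n$ residuals $y_i-x_i^\top\beta$ are determined by the signs of $Cn^6$ affine functions on $\mathbb R^s$. There are at most $(Cn^6)^s$ sign patterns. ∎

The next lemma is Maurey's sampling argument (Pisier, 1981), together with a version for square roots.

**Lemma E.2.** *Let $\mathcal D$ be a finite set of vectors with $|w(i)|\le U(i)$ for all $w\in\mathcal D$ and all $i$. Then $\operatorname{conv}(\mathcal D)$ and*

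$$\Big\{\Big(\int w^2\,dQ(w)\Big)^{1/2}:Q\text{ is a probability measure on }\mathcal D\Big\}$$

*both have $\delta$-entropy at most $2\|U\|_n^2\,\delta^{-2}\log\#\mathcal D$. Squares and roots are taken coordinatewise.*

*Proof.* If $\delta\ge\|U\|_n$, the zero vector is a cover. Otherwise draw $m=\lceil\|U\|_n^2/\delta^2\rceil$ independent vectors from $Q$. In coordinate $i$, their mean has variance at most $U(i)^2/m$.

For the second set, let $g=\int w^2dQ$, and let $\hat g$ be its sample version. If $g(i)=0$ there is no error. Otherwise

$$\mathbb E\big(\sqrt{\hat g(i)}-\sqrt{g(i)}\big)^2\le\frac{\operatorname{Var}\hat g(i)}{g(i)}\le\frac{U(i)^2}m.$$

In both cases, one of the $(\#\mathcal D)^m$ possible samples has error at most $\delta$. ∎

*Proof of Theorem E.1.* Move the mass of $G$ in each cell of Lemma E.1 to a fixed representative. By the triangle inequality in $L^2(G)$ and (A.1), this changes $\sqrt{f^G}$ by at most $n^{-7/2}\le\delta/15$ in $\|\cdot\|_n$. Part (a) now follows from Lemma E.2 with $U=1$.

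For (b), also round the weights to an $n^{-10}$-net of the simplex in the $\ell_1$ norm. The net has at most $(Cn^{10})^m$ points, and rounding changes each $\sqrt{f^G(z_i)}$ by at most $n^{-5}$. ∎

### E.2 Local entropy at a finite mixture

We now work under the assumptions of Theorem E.2. Define

$$\rho(\beta)^2=n^{-2}+\min_{c\in\mathbb R^k}\Big\{\Big\|v_\beta-\sum_jc_jv_{\beta_j}\Big\|_2^2+n^{-2}|c|^2\Big\}.$$

Let $c(\beta)$ be the minimizer, and put $g_\beta=\sum_jc_j(\beta)v_{\beta_j}$. Since $\|v_\beta\|_2=1$,

$$\rho(\beta)\ge1/n,\qquad\|v_\beta-g_\beta\|_2\le\rho(\beta),\qquad|c(\beta)|\le n\min\{1,\rho(\beta)\}. \tag{E.1}$$

We also use the identity

$$\langle v_\beta,v_{\beta'}\rangle=\int e^{-(x^\top(\beta-\beta'))^2/8}d\mu(x)=\big(1+|\beta-\beta'|^2/4\big)^{-1/2}. \tag{E.2}$$

**Lemma E.3.** *Every probability measure $G$ on $\mathbb R^p$ satisfies $\int\rho^2\,dG\le2n^{-2}+4\sqrt k\,\mathfrak H(G)$.*

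*Proof.* Define $Sc=\sum_jc_jv_{\beta_j}$ and $Q=S(S^*S+n^{-2}I)^{-1}S^*$. Then

$$\rho(\beta)^2=n^{-2}+1-\langle v_\beta,Qv_\beta\rangle.$$

The operator $Q$ has rank at most $k$ and norm at most 1. So its Hilbert–Schmidt norm is at most $\sqrt k$.

Let $\nu=G-G^*$ and $M_\nu=\int v_\beta\otimes v_\beta\,d\nu(\beta)$. Since $\nu$ has total mass zero and $\rho(\beta_j)^2\le2n^{-2}$,

$$\int\rho^2dG\le2n^{-2}-\operatorname{tr}(QM_\nu)\le2n^{-2}+\sqrt k\,\|M_\nu\|_{\rm HS}.$$

Put

$$\mathcal J(t)=\iint e^{-t^2|\beta-\beta'|^2/2}d\nu(\beta)\,d\nu(\beta')=\int\Big|\int e^{\mathrm itx^\top\beta}d\nu(\beta)\Big|^2d\mu(x)\ge0.$$

By (E.2) and by Plancherel's theorem in $y$, respectively,

$$\|M_\nu\|_{\rm HS}^2=\iint\frac{d\nu(\beta)\,d\nu(\beta')}{1+|\beta-\beta'|^2/4}=\int_{\mathbb R}2|t|e^{-2t^2}\mathcal J(t)\,dt,$$

$$\|f^G-f^*\|_2^2=\frac1{2\pi}\int_{\mathbb R}e^{-t^2}\mathcal J(t)\,dt.$$

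Now $2|t|e^{-t^2}\le1$, and both densities are at most $\phi(0)$. Hence

$$\|M_\nu\|^2_{\rm HS}\le2\pi\|f^G-f^*\|_2^2\le8\pi\phi(0)\,\mathfrak H^2(G)\le16\,\mathfrak H^2(G).\qquad∎$$

The next lemma turns an $L^2$ bound on a residual into a pointwise bound, simultaneously for all $\beta\in W$. It uses the shift invariance of exponential sums, as in Borwein and Erdélyi (2000), along the Gaussian rotation path of Pisier (1986).

**Lemma E.4.** *There is a function $\Lambda\ge1$ on $W$, with $\int\Lambda(\Pi x)^2d\mu(x)\le Ck^2L^{5/2}$, that has the following property. For all $\beta\in W$ and $c\in\mathbb R^k$, the function $d=v_\beta-\sum_jc_jv_{\beta_j}$ satisfies*

$$|d(x,y)|\le C\Lambda(\Pi x)\Big\{\|d\|_2+n^{-4}\Big(1+\sum_j|c_j|\Big)\Big\}\qquad\text{whenever }|\Pi x|\le r_0.$$

*Proof.* The function $d$ depends on $x$ only through $\Pi x$. So we work on $W$, with its standard Gaussian measure $\gamma$. Fix $t\in\mathbb R$ and put

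$$D_t(x)=e^{\mathrm itx^\top\beta}-\sum_jc_je^{\mathrm itx^\top\beta_j},\qquad\Delta_t=\|D_t\|_{L^2(\gamma)}+n^{-4}\Big(1+\sum_j|c_j|\Big).$$

Let $\mathcal E_t$ be the complex span of the $k$ functions $e^{\mathrm itx^\top\beta_j}$. Let $\kappa_t(x)^2$ be the sum of the squared moduli of an orthonormal basis of $\mathcal E_t$. Then $\int\kappa_t^2d\gamma\le k$, and $|g(x)|\le\kappa_t(x)\|g\|_{L^2(\gamma)}$ for all $g\in\mathcal E_t$.

**Step 1: one short step.** Let $h\in W$ with $|h|\le1/(8\sqrt L)$. Under $N(h,I)$, the likelihood ratio of $N(h,I)$ to $\gamma$ exceeds $e$ with probability at most $e^{-1/(8|h|^2)}\le n^{-8}$. Hence

$$\|D_t(\cdot+h)\|_{L^2(\gamma)}\le\sqrt e\,\|D_t\|_{L^2(\gamma)}+n^{-4}\sup|D_t|.$$

In the function $D_t(\cdot+h)-e^{\mathrm ith^\top\beta}D_t$, the term with frequency $t\beta$ cancels. This function therefore belongs to $\mathcal E_t$, and its norm is at most $3\Delta_t$. So for every $x\in W$ and every such $h$,

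$$|D_t(x)|\le|D_t(x+h)|+3\kappa_t(x)\Delta_t. \tag{E.3}$$

**Step 2: a path to a typical point.** Let $N=\lceil18r_0\sqrt L\rceil\le C\sqrt k\,L$. For $x,x'\in W$, put

$$x^{(l)}=x\cos\frac{l\pi}{2N}+x'\sin\frac{l\pi}{2N},\qquad l=0,\dots,N.$$

If $|x|,|x'|\le r_0$, consecutive points are within $1/(8\sqrt L)$ of each other. Iterating (E.3) gives

$$|D_t(x)|\le|D_t(x')|+3\Delta_t\sum_{l<N}\kappa_t(x^{(l)}).$$

Integrate over $\{|x'|\le r_0\}$, which has $\gamma$-measure at least $1/2$. For $|x|\le r_0$ we obtain

$$|D_t(x)|\le\Lambda_t(x)\Delta_t,\qquad\Lambda_t(x)=2+6\sum_{l<N}\int\kappa_t(x^{(l)})\,d\gamma(x').$$

The function $\Lambda_t$ does not depend on $\beta$ or $c$. When $x,x'$ are independent with law $\gamma$, each $x^{(l)}$ also has law $\gamma$. Thus $\|\Lambda_t\|_{L^2(\gamma)}\le2+6N\sqrt k\le CkL$.

**Step 3: Fourier inversion.** With $c_1=(2\pi)^{-1/4}\pi^{-1/2}$,

$$d(x,y)=c_1\int e^{-t^2-\mathrm ity}D_t(x)\,dt,\qquad\|d\|_2^2=2\pi c_1^2\int e^{-2t^2}\|D_t\|^2_{L^2(\gamma)}\,dt.$$

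Set $\Lambda^2=\int_{|t|\le2\sqrt L}\Lambda_t^2\,dt$. On $|t|\le2\sqrt L$, apply Step 2 and the Cauchy–Schwarz inequality. The remaining $t$ contribute at most $Cn^{-4}(1+\sum_j|c_j|)$. ∎

We now pass from $W$ to all of $K_s$.

**Lemma E.5.** *There are a function $U$ of $x$ and a random variable $\Gamma$ depending only on the design, with $\int U^2d\mu\le Ck^2L^{5/2}$ and $\mathbb E\Gamma\le CsL$, such that every $\beta\in K_s$ admits a decomposition*

$$v_\beta(z_i)=g_\beta(z_i)+\rho(\beta)e_\beta(i)+w_\beta(i)\qquad(z_i\in A)$$

*in which*

$$|e_\beta(i)|\le U(x_i)\le3n^3,\qquad\sum_iw_\beta(i)^2\le9\Gamma\rho(\beta)^2.$$

*Proof.* Write $\beta_\perp=\beta-\Pi\beta$ and $\beta'=\Pi\beta-\beta_\perp$. The reflection $x\mapsto2\Pi x-x$ preserves $\mu$, fixes $g_\beta$, and exchanges $v_\beta$ and $v_{\beta'}$. Therefore $\|v_\beta-v_{\beta'}\|_2\le2\rho(\beta)$. By (E.2), this implies

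$$\min(1,|\beta_\perp|)\le3\rho(\beta),\qquad\|v_\beta-v_{\Pi\beta}\|_2\le2\rho(\beta).$$

In particular, $\|v_{\Pi\beta}-g_\beta\|_2\le3\rho(\beta)$. Lemma E.4 and (E.1) give

$$|v_{\Pi\beta}-g_\beta|\le C\Lambda(\Pi x)\rho(\beta)\qquad\text{on }A. \tag{E.4}$$

If $\beta_\perp=0$, take $w_\beta=0$. Otherwise let $\theta=\beta_\perp/|\beta_\perp|$. Since $\sqrt\phi$ is 1-Lipschitz with values in $[0,1]$,

$$|v_\beta(z_i)-v_{\Pi\beta}(z_i)|\le3\rho(\beta)\max(1,|x_i^\top\theta|). \tag{E.5}$$

Let $I(\theta)=\{i:(x_i^\top\theta)^2>30L\}$. Define $w_\beta=v_\beta-v_{\Pi\beta}$ on $I(\theta)$, and $w_\beta=0$ elsewhere. This determines $e_\beta$.

By (E.4) and (E.5), $|e_\beta(i)|\le C\{\Lambda(\Pi x_i)+\sqrt L\}$. By (E.1), $|e_\beta(i)|\le3n^3$. Let $U$ be the minimum of these two bounds. The bound on $w_\beta$ follows from (E.5) with

$$\Gamma=\sup_\theta\sum_{i\in I(\theta)}(x_i^\top\theta)^2.$$

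It remains to bound $\mathbb E\Gamma$. The vector $\theta$ ranges over the unit spheres of at most $p^s$ fixed subspaces of dimension at most $s$. Apply the singular value bound to each subspace and each index set $I$ of size $m\ge1$, with $t^2=4mL+2sL+2u$. By a union bound, with probability at least $1-e^{-u}$,

$$\sum_{i\in I}(x_i^\top\theta)^2\le15L\,\#I+9sL+6u\qquad\text{for all }I\text{ and }\theta.$$

For $I=I(\theta)$, the term $15L\,\#I$ is at most half of the left side. Hence $\Gamma\le18sL+12u$ on this event, and $\mathbb E\Gamma\le CsL$. ∎

*Proof of Theorem E.2.* We may assume $\epsilon\le2$. Fix $\delta\ge1/n$, and put $\eta=\delta/15$ and $T=24\sqrt k\,\epsilon$.

In each cell of Lemma E.1, choose a point at which $\rho$ is at most twice its infimum over the cell. Let $\mathcal N$ be the set of these points. Moving $G\in\mathcal G_\epsilon$ onto $\mathcal N$ changes $\sqrt{f^G}$ by at most $\eta$. By Lemma E.3, it therefore suffices to cover the vectors $\sqrt{f^G}$ with

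$$G(\mathcal N)=1,\qquad\int\rho^2\,dG\le T.$$

Fix such a $G$, and write $\|\cdot\|_G$ for the norm of $L^2(G)$. Let $\psi=(\psi_1,\dots,\psi_k)$ be an orthonormal basis for the span of $c_1(\cdot),\dots,c_k(\cdot)$ in $L^2(G)$, padded with zeros if necessary. For each $i$, define vectors in $\mathbb R^k$ by

$$B^0(i)=\int\psi(\beta)g_\beta(z_i)\,dG(\beta),\qquad B(i)=\int\psi(\beta)\rho(\beta)e_\beta(i)\,dG(\beta).$$

Let $F(i)$ be the $L^2(G)$ norm of $\beta\mapsto g_\beta(z_i)+\rho(\beta)e_\beta(i)$. The first summand lies in the span of $\psi$. So the Pythagorean theorem and Bessel's inequality give

$$F(i)^2=|B^0(i)+B(i)|^2+\big\|\rho\,e(i)-B(i)^\top\psi\big\|_G^2,\qquad|B(i)|\le\sqrt T\,U(x_i). \tag{E.6}$$

We approximate four objects in turn. The *cost* of a step is the logarithm of the number of approximants needed as $G$ varies.

**Step 1: the difference $\sqrt{f^G}-F$.** By the triangle inequality in $L^2(G)$ and Lemma E.5,

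$$\sum_i\big(\sqrt{f^G(z_i)}-F(i)\big)^2\le\int\sum_iw_\beta(i)^2\,dG(\beta)\le9\Gamma T.$$

In the geometry of $\|\cdot\|_n$, this Euclidean ball is an ellipsoid of Gaussian width at most $3\sqrt{\Gamma T}\,\|1\|_n$. By Sudakov's minoration, approximating the difference within $\eta$ costs at most $C\Gamma T\|1\|_n^2\,\eta^{-2}$.

**Step 2: the vectors $B^0$.** We have $B^0_l=\sum_j\langle\psi_l,c_j\rangle_G\,v_{\beta_j}$. By (E.1), the $k^2$ coefficients lie in $[-n,n]$. Round them to multiples of $n^{-7}$. This changes each $B^0(i)$ by at most $n^{-5}$, and costs at most $Ck^2L$.

**Step 3: the vectors $B$.** Since $\int|\psi_l|\rho\,dG\le\sqrt T$, each $B_l$ lies in $\sqrt T\operatorname{conv}\{\pm e_\beta:\beta\in\mathcal N\}$. Apply Lemma E.2 to each $l$ with accuracy $\eta/\sqrt k$. This gives $\tilde B$ with $\sum_l\|B_l-\tilde B_l\|_n^2\le\eta^2$, at a total cost of at most $Ck^2sL\,T\|U\|_n^2\,\eta^{-2}$.

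Project each $\tilde B(i)$ onto the ball of radius $\sqrt T\,U(x_i)$ in $\mathbb R^k$. By (E.6), this does not increase the error. Replacing $B^0$ and $B$ by their approximants in (E.6) changes $F$ by at most $3\eta$ in $\|\cdot\|_n$.

**Step 4: the orthogonal remainder.** Fix $\tilde B$, and put $\omega(\beta)^2=\rho(\beta)^2/T+|\psi(\beta)|^2$. Then $\int\omega^2dG\le k+1$. For each $\beta$ there is a unit vector $(\theta_0,\theta)\in\mathbb R\times\mathbb R^k$ such that, for all $i$,

$$\rho(\beta)e_\beta(i)-\tilde B(i)^\top\psi(\beta)=\omega(\beta)\big\{\theta_0\sqrt T\,e_\beta(i)+\theta^\top\tilde B(i)\big\}.$$

It follows that $\|\rho\,e(i)-\tilde B(i)^\top\psi\|_G^2=\int w(i)^2dQ(w)$ for a probability measure $Q$ on

$$\{0\}\cup\Big\{\sqrt{k+1}\,\big(\theta_0\sqrt T\,e_\beta+\theta^\top\tilde B\big):\ \beta\in\mathcal N,\ \theta_0^2+|\theta|^2=1\Big\}.$$

This set depends on $G$ only through $\tilde B$. Its vectors are bounded coordinatewise by $\sqrt{2(k+1)T}\,U(x_i)$.

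Round $(\theta_0,\theta)$ to an $n^{-C}$-net of the sphere. Because $U\le3n^3$, this changes $(\int w^2dQ)^{1/2}$ by at most $\eta$, and it leaves at most $e^{C(s+k)L}$ vectors. By Lemma E.2, approximating $(\int w^2dQ)^{1/2}$ within a further $\eta$ costs at most $Ck(s+k)L\,T\|U\|_n^2\,\eta^{-2}$.

**Conclusion.** Through (E.6), the four approximants determine a vector within $7\eta<\delta$ of the original $\sqrt{f^G}$. Add the costs and use $s+k\le2sk$. This gives (A.2) with

$$a=Ck^2L,\qquad b(\epsilon)=CT\big(\Gamma\|1\|_n^2+k^2sL\|U\|_n^2\big).$$

Finally, condition on the design and apply (A.1) and Lemma E.5:

$$\mathbb Eb(\epsilon)\le CTV\big(sL+k^4sL^{7/2}\big)\le Ck^{11/2}L^4s\,\epsilon.\qquad∎$$
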